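# Loss Truncation Provably Amplifies the Inlier-Memorization Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Under-fitted generative models tend to give inliers smaller losses than outliers. This is the *inlier-memorization (IM) effect*. The outlier detector ALTBI tries to amplify it by repeatedly training on the samples whose losses lie below a quantile. We ask whether this feedback can achieve an accuracy that no amount of under-fitting achieves alone, and prove that it can.

We study an unrestricted likelihood model trained with Gaussian noise, and inlier regions in $\mathbb R^D$ with bounded curvature and arbitrary topology. From $n$ samples, quantile truncation locates the region to within $\tilde O(n^{-2/7})$ for $D=2$ and $\tilde O(n^{-1/(D+1)})$ for $D\ge3$. Without truncation, the same model can have error at least $n^{-1/(D+2)}$, even if an oracle chooses the noise level and threshold after seeing the data. Our rates are minimax optimal up to logarithms for $D=2,3$. After a warm-up of constant accuracy, distant outliers are never retained again, however dense they are. The main tool is a multiscale barrier showing that sampling noise cannot trap the boundary of the retained set.

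## 1 Introduction

**Outlier detection:** In unsupervised outlier detection, we receive unlabeled contaminated data and must decide which region contains the normal observations. ODIM (Kim et al., 2024) uses the loss of an under-fitted generative model for this purpose. ALTBI (Cho et al., 2024) adds feedback: each update uses only a fixed fraction of the batch, namely the samples with the smallest losses.

The theory of Cho et al. assumes that the IM effect holds at every update and uses the unknown inlier risk as the threshold. It therefore leaves open the claim that motivates the method. Does truncation at an observable quantile produce a better detector than well-tuned under-fitting? The selection comes from the model's own scores on the same data, so it could simply preserve the model's mistakes.

**Amplification of the IM effect:** We answer this question for a nonparametric model in which a noise level controls under-fitting. Truncation improves the exponent of the convergence rate. The table gives the error in locating the inlier region, with logarithms omitted.

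| | $D=2$ | $D=3$ | $D\ge4$ |
|---|---|---|---|
| No truncation, oracle tuning (lower bound) | $n^{-1/4}$ | $n^{-1/5}$ | $n^{-1/(D+2)}$ |
| Quantile truncation (upper bound) | $n^{-2/7}$ | $n^{-1/4}$ | $n^{-1/(D+1)}$ |
| Any method (lower bound) | $n^{-2/7}$ | $n^{-1/4}$ | $n^{-2/(D+5)}$ |

Section 2 reviews related work, Section 3 describes the procedure, and Section 4 states the results. All proofs are in Appendix A. Our contributions are:

- We prove a finite-sample guarantee for quantile truncation on one repeatedly used dataset, allowing arbitrary contamination away from the inlier region.
- We prove a polynomial separation from the untruncated model at every noise level.
- We show that truncation is minimax optimal, up to logarithms, in dimensions two and three.

## 2 Related works

Kim and Kim (2026) prove the IM effect for an autoencoder with well-separated outliers. Our question concerns what truncation adds to the effect.

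Alternating between selection and refitting is the concentration step of Rousseeuw and Van Driessen (1999). Guarantees for small-loss selection cover generalized linear models (Shen and Sanghavi, 2019; Awasthi et al., 2022) and convex finite sums (Haddock et al., 2026). These results concern parameter recovery under corruption.

Our target is a density level set, or a union of its components. Tsybakov (1997) found minimax rates for level sets with smooth boundaries, including the exponent $2/(D+5)$ above. His estimators fit piecewise polynomial boundaries under shape restrictions such as star-shapedness. Singh et al. (2009) allow general shapes and rougher boundaries. Their rate under our margin condition is $(\log n/n)^{1/(D+2)}$. Our procedure exploits bounded curvature without representing the boundary.

The closest work on the iteration itself is by Aamari et al. (2021). Truncation at a fixed threshold computes a core of a geometric graph, and they identify the continuum limit of coreness, including the factor $1/2$ that appears below. For a uniform population, the iteration is the threshold dynamics of Merriman et al. (1994), in the volume-preserving form of Ruuth and Wetton (2003). Its energy monotonicity is known (Esedoğlu and Otto, 2015).

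The idea that an elastic interface averages weak disorder goes back to Larkin (1970). Courte et al. (2022) prove a pinning law for a planar obstacle model. To our knowledge, the barrier construction and the statistical gain proved here are new.

## 3 Detailed description of the procedure

### 3.1 Preliminaries

**Notations and definitions.** Let $D\ge2$, and let $\mathcal D=\{X_1,\dots,X_n\}$ be an independent sample from $P_*=(1-\alpha)P_i+\alpha P_o$, where $P_i$ and $P_o$ are the inlier and outlier distributions. Samples are counted with multiplicity. Fix a retention level $\rho\in(0,1)$.

Let $K_h$ be the density of $N(0,h^2I_D)$. For $I\subset\mathcal D$, put
$$q_I(x)=\frac1n\sum_{X\in I}K_h(x-X).$$
After normalization, $q_I$ maximizes, over all densities, the expected log-likelihood of the points of $I$ with Gaussian noise of scale $h$ added. Its per-sample loss is $-\log q_I$ up to a constant. A larger $h$ gives a more under-fitted model.

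The target is a compact set $S$. Let $d(x)$ be the signed distance to $\partial S$, negative inside $S$, and let $S_u=\{d\le u\}$. The error of a region $A$ is
$$\operatorname{err}(A)=\sup\{|d(x)|:x\in A\triangle S\}.$$
Thus every point farther than $\operatorname{err}(A)$ from $\partial S$ is classified correctly.

**Brief review of ALTBI.** After a warm-up, ALTBI takes gradient steps on the fraction $\rho$ of each batch with the smallest losses. Its batch size grows geometrically, so it would reach $n$ after $O(\log n)$ updates. We study this full-batch stage, with a complete refit in place of each gradient step. Everything earlier is treated as warm-up.

### 3.2 The method

Set $\beta=3/2$ if $D=2$ and $\beta=1$ if $D\ge3$. For a sufficiently large constant $\kappa_0=\kappa_0(D)$, take
$$h=\left(\frac{\log^{\kappa_0}n}{n}\right)^{1/(D+\beta)}.\tag{1}$$

> **Algorithm 1.** Input: $\mathcal D$, $\rho$, and a warm-up density $q_0$. For $t=1,2,\dots$:
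>
> 1. Let $I_t$ consist of the $\lceil\rho n\rceil$ samples with the largest values of $q_{t-1}$, breaking ties arbitrarily.
> 2. Let $\tau_t$ be the smallest of these values, and put $A_t=\{q_{t-1}\ge\tau_t\}$.
> 3. Refit: $q_t=q_{I_t}$.

Every sample is scored at every update, so discarded samples may return.

## 4 Theoretical analysis

**Assumption 4.1 (Inlier region).** We have $P_*(S)=\rho$, and there are positive constants $r_0,\lambda,c_1,c_2$, with $c_2r_0\le\lambda/2$, such that:

1. Every point of $\partial S$ is touched by an open ball of radius $r_0$ inside $S$ and by one outside $S$.
2. On $\{|d|\le r_0\}$, $P_*$ has a density $p$ with $c_1\le(\lambda-p(x))/d(x)\le c_2$ whenever $d(x)\ne0$.
3. On $\{d<-r_0\}$, $P_*\ge(\lambda+c_1r_0)\,\mathrm{Leb}$.

The density need not be continuous away from $\partial S$, and nothing is assumed outside $S_{r_0}$. One example is a minimum-volume set $S$ of $P_i$, with arbitrary outliers outside $S_{r_0}$. Another has $\rho=1-\alpha$, with inliers occupying $S$ and outliers occupying its complement.

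**Assumption 4.2 (IM effect of constant accuracy).** The warm-up, which may depend on the data in any way, satisfies
$$\mathcal D\cap S_{-r_0/5}\subset I_1\subset S_{r_0/5}.$$

This condition is imposed at one time only. It will hold automatically, with the untruncated warm-up, if
$$P_*\le(\lambda-c_1r_0)\,\mathrm{Leb}\quad\text{outside }S_{r_0}.\tag{2}$$

**Theorem 4.3 (Amplification).** Under Assumption 4.1, for all large $n$, the following statements hold with probability at least $1-1/n$.

(a) For every warm-up satisfying Assumption 4.2, no sample outside $S_{r_0/2}$ is ever retained.

(b) For every such warm-up, and all but at most $n^2$ values of $t$,
$$\operatorname{err}(A_t)\le Ch\log n,\qquad |\tau_t-\lambda/2|\le Ch\log n.$$
These bounds hold at every $t\ge2$ with $\|q_t-q_{t-1}\|_\infty\le h$.

(c) If (2) holds, then $q_0=q_{\mathcal D}$ satisfies Assumption 4.2.

The constant $C$ and the required sample size depend only on $D$, $\rho$ and the constants in Assumption 4.1.

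The accuracy is thus reached in polynomially many updates and holds at all sufficiently late updates. No early stopping is needed. If the outliers lie outside $S_{r_0/2}$, their share of the truncated loss is exactly zero throughout, even when $P_o$ has atoms.

The next result shows that truncation is responsible for the rate. Write $\hat p_H=n^{-1}\sum_jK_H(\cdot-X_j)$ for the untruncated model at noise level $H$.

**Theorem 4.4 (Lower bounds).** For every $D\ge2$ and $\rho\in(0,1)$, the constants can be chosen so that the class $\mathcal P$ of distributions satisfying Assumption 4.1 and (2) has the following properties.

(a) For one fixed $P_*\in\mathcal P$, with probability tending to one,
$$\inf_{H>0}\ \inf_{\tau>0}\ \operatorname{err}(\{\hat p_H\ge\tau\})\ge n^{-1/(D+2)}.$$

(b) There is $c>0$ such that, for large $n$, every estimator $\hat A$ satisfies
$$\sup_{P_*\in\mathcal P}\Pr\left(\operatorname{err}(\hat A)\ge cn^{-2/(D+5)}\right)\ge c.$$

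Part (b) adapts the classical bound of Tsybakov (1997) to our class. Since $1/(D+\beta)=2/(D+5)$ for $D=2,3$, Algorithm 1 is minimax optimal there up to logarithms.

Here is the intuition. At the boundary of the retained set, about half of each kernel neighborhood is retained, so the equilibrium threshold is about $\lambda/2$. Bumps lose support from their neighbors and dents gain it. Repeated updates therefore average the noise along the boundary over distances of order $\sqrt h$, while keeping resolution $h$ across it.

The difficulty is that the pointwise noise $(nh^D)^{-1/2}$ is much larger than $h$, and the boundary is selected using that same noise. We overcome this by building a barrier in stages, revealing the positions of the samples across the boundary one digit at a time.

## 5 Concluding remarks

Quantile truncation can turn an IM effect of constant accuracy into a lasting one whose error is polynomially smaller than that of any untruncated fit of the same model.

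The result concerns full-batch refitting of a kernel model, and does not cover gradient training of deep networks. For $D\ge4$, a gap to the minimax lower bound remains. The gain also concerns densities that may be rough near the boundary. For twice differentiable densities, the usual plug-in estimator already has the faster rate $\tilde O(n^{-2/(D+4)})$. It would be interesting to know whether learning the noise covariance closes the gap in higher dimensions.

## A Proof of theoretical results

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. An event has *overwhelming probability* if its failure probability decays faster than every power of $1/n$, or of $f$ in Lemma A.1. We use three standard facts.

- If $\Pi$ is a Poisson process of intensity $N$ and $M=\Pi/N-\mathrm{Leb}$, Bernstein's inequality gives
$$\Big|\int F\,dM\Big|\le C\big(\|F\|_2\sqrt{\xi/N}+\|F\|_\infty\,\xi/N\big)$$
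with probability at least $1-2e^{-\xi}$.
- Conditioning a Poisson sample of mean size $n$ to have size $n$ multiplies failure probabilities by at most $C\sqrt n$.
- The rolling-ball condition makes $\nabla d$ locally $C/r_0$-Lipschitz on $\{|d|\le3r_0/4\}$ (Federer, 1959).

We first prove three lemmas.

### A.1 A descending barrier

In this subsection, points are written $(x,z)\in\mathbb R^{D-1}\times\mathbb R$.

**Lemma A.1.** There is $\kappa=\kappa(D)$ with the following property. Let $f=4^{-J}$, where $J$ is a large integer. Let $\Pi$ be a Poisson process on $Q=[-1/f,1/f]^D$ of intensity $N\ge f^{-\beta}J^\kappa$. Fix $\chi\in\{0,1\}$ and put $\iota(v)=\mathbf 1\{v\ge0\}-\chi$.

With overwhelming probability, $|\Pi|\le2N|Q|$ and there are functions $w_0,\dots,w_T$ on $\mathbb R^{D-1}$ such that:

(i) $w_0=f|x|^2+1$, $w_T\le f|x|^2-1$, and $w_t\ge f|x|^2-5$ for all $t$.

(ii) Whenever $|x|\le3f^{-1/2}$ and $w_{t+1}(x)<z\le w_t(x)$,
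$$\frac1N\sum_{(y,\zeta)\in\Pi}K_1(x-y,z-\zeta)\,\iota(w_t(y)-\zeta)\le\frac12-\chi+CJf.$$

*Proof.* For $0\le k\le J$, define a height, a length and a slope by
$$a_k=4^{-k},\qquad \ell_k=2^{J-k},\qquad s_k=a_k/\ell_k.$$
Thus $a_k=f\ell_k^2$ and $s_k=f\ell_k$. Put $\varepsilon=fJ^{-\kappa/2}$. The choice of $\beta$ gives
$$\sqrt{f/N}\;m^{-(D-1)/2}\le\varepsilon/m\qquad(1\le m\le\ell_0).\tag{3}$$

**Step 1: Construction.** Let $M=\Pi/N-\mathrm{Leb}|_Q$. Partition the vertical axis into bins of length $a_k$. Let $\mathcal F_k$ record the horizontal position $x_i$ and the bin of each point $(x_i,z_i)$. Set
$$M_k=\mathbb E[M\mid\mathcal F_k],\qquad M_{-1}=0,\qquad\Delta_k=M_k-M_{k-1}.$$
In $M_k$, each point is spread uniformly over its bin.

Let $G=\varphi\iota$. For a signed measure $M'$ and a function $w$, define a signed measure on $\mathbb R^{D-1}$ by
$$\mu(M',w)(dx)=\int_z G(w(x)-z)\,M'(dx,dz).$$
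Let $P_s$ denote convolution with the density $\gamma_s$ of $N(0,sI_{D-1})$. Put $T=4/f$ and $g_t=f|x|^2+1-ft$. Starting from $u_0^k=0$, define
$$\begin{aligned}
w_t^k&=g_t+\textstyle\sum_{j=0}^k u_t^j,\qquad w_t^{-1}=g_t,\\
\nu_t^k&=\mu(M_k,w_t^k)-\mu(M_{k-1},w_t^{k-1}),\\
u_{t+1}^k&=(1-\ell_k^{-2})P_1u_t^k+P_1\nu_t^k/\varphi(0).
\end{aligned}\tag{4}$$
The barrier is $w_t=w_t^J$. By construction, $w_t^k$ is $\mathcal F_k$-measurable. We will prove that, for all $t\le T$ and all $k$,
$$u_t^k=P_{1/2}v\ \text{ for some }\|v\|_\infty\le a_k,\qquad\|\nabla u_t^k\|_\infty\le s_k.\tag{5}$$
Since $\sum_ka_k\le4/3$, this implies (i).

**Step 2: Local complexity.** Let
$$\mathcal U=\{P_{1/2}v:\|v\|_\infty\le2\},\qquad\mathcal W=\{f|x|^2+c+u:c\in\mathbb R,\ u\in2\mathcal U\}.$$
Directional derivatives of order $r$ of members of $\mathcal U$ are bounded by $2C^r\sqrt{r!}$. On a ball of radius $2J$, Taylor polynomials of degree $CJ^2$ therefore approximate them within $f^{D+11}$. Discretizing the coefficients gives an $f^{D+10}$-net of logarithmic size $J^{O(1)}$, which we may take inside $\mathcal U$.

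Every union bound below involves a bounded number of such nets and polynomially many other choices in $1/f$. It therefore contains at most $\exp(J^{\kappa_1})$ events, for some $\kappa_1(D)\ge1$. Take
$$\xi=J^{\kappa_1+1},\qquad\Lambda=J^{\kappa_1+2},\qquad\kappa=2\kappa_1+12.$$
Then $J^3\Lambda\varepsilon=f/J$.

Since $Nf\ge J^\kappa$, Poisson tail bounds on the nets show that, with overwhelming probability, $|\Pi|\le2N|Q|$ and
$$\#\{i:x_i\in R,\ |z_i-w(x_i)|\le f\}\le CNf\tag{6}$$
for every unit lattice cube $R$ and every $w\in\mathcal W$.

**Step 3: The noise from one digit.** Let $\Theta$ consist of the functions $\gamma_s(x_0-\cdot)$, where $s\in\{1/2,1,3/2,\dots,1/f\}$ and $x_0$ ranges over a grid of mesh $f^{D+10}$ in $[-2/f,2/f]^{D-1}$. For a dyadic cube $R$, put
$$\langle\mu\rangle_R=\max_{\theta\in\Theta}\frac{|\int_R\theta\,d\mu|}{|R|\sup_R\theta}.$$
Let $[\mu]_m$ be its supremum over dyadic cubes of side $m$. Subdividing cubes shows that $[\mu]_{2m}\le[\mu]_m$.

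Fix $t$ and $j$, and write $\mu_j[\psi]=\mu(\Delta_j,w_t^{j-1}+\psi)$. We claim the following with overwhelming probability. If $w_t^{j-1}-g_t\in\mathcal U$, then on every dyadic cube $R$ of side $1\le m\le\ell_0$,
$$\langle\mu_j[\psi]\rangle_R\le\Lambda\varepsilon\frac{\ell_j}m,\qquad
\langle\mu_j[\psi]-\mu_j[\psi']\rangle_R\le\Lambda\varepsilon\frac{\ell_j}m\,\frac{\sup_R|\psi-\psi'|+f}{a_j}.\tag{7}$$
Here $\psi,\psi'$ are any constants in $[-2,2]$. When $m=1$, they may be any members of $\mathcal U$.

Suppose first that $j\ge1$, and condition on $\mathcal F_{j-1}$. This fixes $w_t^{j-1}$. Let $G_i(v)$ be the average of $G(v-\cdot)$ over the level-$j$ bin of $z_i$, minus its average over the level-$(j-1)$ bin. The functions $G_i$ are conditionally independent and centered, and
$$\int_R\theta\,d\mu_j[\psi]=\frac1N\sum_{x_i\in R}\theta(x_i)\,G_i\big(w_t^{j-1}(x_i)+\psi(x_i)\big).$$

Let $\bar z_i$ be the midpoint of the larger bin, and put $E_j(v)=a_je^{-|v|}+\mathbf 1\{|v|\le4a_j\}$. The function $G$ has one jump, at zero, and elsewhere $|G(v)|+|G'(v)|\le Ce^{-|v|}$. Hence
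$$|G_i(v)|\le CE_j(v-\bar z_i),$$
$$|G_i(v)-G_i(v')|\le C\frac{|v-v'|}{a_j}\big(E_j(v-\bar z_i)+E_j(v'-\bar z_i)\big).$$
These bounds are $\mathcal F_{j-1}$-measurable, so Hoeffding's inequality applies conditionally to each $\psi,\psi'$ in the nets. On the event (6), slicing into layers of thickness $f$ gives
$$\sum_{x_i\in R}E_j(w(x_i)-\bar z_i)^2\le CNa_j|R|\qquad(w\in\mathcal W).$$
The resulting bound for $\langle\mu_j[\psi]\rangle_R$ is $C\sqrt{\xi a_j/(N|R|)}$. For a difference, it is multiplied by $\sup_R|\psi-\psi'|/a_j$. Now (3) proves (7) on the nets.

For $j=0$, the reference $g_t$ is deterministic. The bin average of $G(v-\cdot)$ and its derivative in $v$ are bounded by $Ce^{-|v-z|}$. The Poisson Bernstein inequality gives the same estimates with $\xi$ in place of $\sqrt\xi$.

Finally, the normalized integrals are $Cf^{-D-1}$-Lipschitz in $\psi$, because $|\Pi|\le2N|Q|$. The error in passing from the nets to all $\psi,\psi'$ is negligible. This proves (7), simultaneously for all $t\le T$ and $j\le J$.

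**Step 4: Induction on time.** Assume (5) up to time $t$. For a function $\psi$, let $\psi_m$ equal, on each dyadic cube of side $m$, the value of $\psi$ at its center.

Suppose that $\psi\in\mathcal U$ and $\|\nabla\psi\|_\infty\le2s_j$. Then $|\psi-\psi_1|\le Cs_j$ and $|\psi_{m'}-\psi_{2m'}|\le Cs_jm'$. Apply (7) to each difference, on cubes of side $1$ and $m'$ respectively. Since $\ell_js_j=a_j$ and $f\le s_j$, each contributes at most $C\Lambda\varepsilon$. Therefore
$$[\mu_j[\psi]-\mu_j[\psi_m]]_m\le CJ\Lambda\varepsilon.\tag{8}$$

We have the decomposition
$$\nu_t^k=\mu(\Delta_k,w_t^k)+\sum_{j<k}\big(\mu(\Delta_j,w_t^k)-\mu(\Delta_j,w_t^{k-1})\big).$$
Let $m\le\ell_k$. In the $j$th summand, take $\psi=w_t^k-w_t^{j-1}$ and $\psi'=w_t^{k-1}-w_t^{j-1}$. Both satisfy the conditions for (8), and $|\psi_m-\psi_m'|\le a_k$. By (7) and (8), the seminorm $[\cdot]_m$ of this summand is at most
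$$CJ\Lambda\varepsilon+2\Lambda\varepsilon\frac{\ell_ja_k}{ma_j}\le CJ\Lambda\varepsilon\frac{\ell_k}m.$$
The first term obeys the same bound, by (8) and the first part of (7). Thus $[\nu_t^k]_m\le CJ^2\Lambda\varepsilon\ell_k/m$.

For $m\asymp\sqrt s$, we have $\sum_R|R|\sup_R\gamma_s(x_0-\cdot)\le C$. Consequently,
$$\|P_s\nu_t^k\|_\infty\le CJ^2\Lambda\varepsilon\,(1+\ell_k/\sqrt s),\qquad s=\tfrac12,1,\tfrac32,\dots\tag{9}$$
For $s\le\ell_k^2$, this follows first on the grid defining $\Theta$, and then everywhere by smoothness and Gaussian decay. For larger $s$, it follows because $P_s$ contracts the supremum norm. The same bound holds at all earlier times.

Solving (4) gives
$$u_{t+1}^k=\frac1{\varphi(0)}\sum_{s=1}^{t+1}(1-\ell_k^{-2})^{s-1}P_s\nu_{t+1-s}^k.$$
Factor out $P_{1/2}$ and sum (9). This represents $u_{t+1}^k$ as $P_{1/2}v$ with $\|v\|_\infty\le CJ^2\Lambda\varepsilon\ell_k^2$. Using $\|\nabla P_s\nu\|_\infty\le Cs^{-1/2}\|P_{s/2}\nu\|_\infty$ instead gives
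$$\|\nabla u_{t+1}^k\|_\infty\le CJ^3\Lambda\varepsilon\ell_k.$$
Since $J^3\Lambda\varepsilon=f/J$, these bounds prove (5) at time $t+1$ for large $J$.

**Step 5: Verification of (ii).** Sum (4) over $k$. The measures $\nu_t^k$ telescope, and $\ell_k^{-2}\|u_t^k\|_\infty\le f$. Also $g_{t+1}-P_1g_t=O(f)$. Writing $w=w_t$, we obtain
$$w_{t+1}=P_1w+P_1\mu(M_J,w)/\varphi(0)+O(Jf).\tag{10}$$

Take $(x,z)$ as in (ii). By (5), (9) and (10), $|z-w(x)|\le C\sqrt f$. Hence $|w(y)-z|\le C\sqrt f(1+|y-x|^2)$. The Lebesgue part of the sum in (ii) is, up to a negligible tail outside $Q$,
$$\int\gamma_1(x-y)\Phi(w(y)-z)\,dy-\chi=\frac12-\chi+\varphi(0)\big(P_1w(x)-z\big)+O(f^{3/2}).$$

The remaining part is $P_1\mu(M,w)(x)+\int F\,dM$, where
$$F(y,\zeta)=\gamma_1(x-y)\,\big[\varphi(z-\zeta)-\varphi(w(y)-\zeta)\big]\,\iota(w(y)-\zeta).$$
Here $\|F\|_2+\|F\|_\infty\le C\sqrt f$, and the contribution of $|y-x|>J$ is negligible. The nets of Step 2 provide upper and lower brackets for all such functions, with $L^1$ width at most $f^2$ and norm bounds of the same order. The jump is bracketed by shifting the approximating surface up and down. Bernstein's inequality and (3) give, uniformly,
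$$\Big|\int F\,dM\Big|\le\Lambda\varepsilon+f^2\le Cf.$$

Replacing $M$ by $M_J$ changes the weight of point $i$ by at most $CE_J(w(x_i)-z_i)$. By (6), this changes $P_1\mu(M,w)(x)$ by $O(f)$. Combining these estimates with (10), the sum in (ii) equals
$$\tfrac12-\chi+\varphi(0)\big(w_{t+1}(x)-z\big)+O(Jf).$$
The middle term is negative, which proves (ii). ∎

### A.2 Noise cannot hold a misplaced boundary

**Lemma A.2.** With overwhelming probability, the following hold for all $I\subset\mathcal D$ and all closed sets $B$.

(i) If $I\subset B$ and $b=\max_Bd\in[-h,r_0/2]$, then
$$\inf_Bq_I\le(\lambda-c_1b)/2+Ch\log n.$$

(ii) If $\mathcal D\setminus I\subset B$ and $a=\max_B(-d)\in[-h,r_0/2]$, then
$$\sup_Bq_I\ge(\lambda+c_1a)/2-Ch\log n.$$

*Proof.* Fix an $h/4$-net of $\{|d|\le r_0/2\}$. It has $O(h^{-D})$ points. At each net point $\bar x$, use coordinates $(x,z)$ centered at $\bar x$, measured in units of $h$, with vertical direction $\nabla d(\bar x)$.

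Choose $f=4^{-J}\in[C_0h,4C_0h)$, and let
$$O=\{|x|\le5f^{-1/2},\ |z|\le2J\}.$$
For $C_0$ large, the regularity of $d$ gives
$$\big|(d-d(\bar x))/h-z\big|\le\tfrac f4(|x|^2+z^2)\quad\text{on }O.\tag{11}$$

Poissonize the sample, and let $\lambda'=\operatorname{ess\,sup}_Op\ge\lambda/2$. By adding independent points, extend the sample in $O$ to a homogeneous process on $Q$ of intensity $N=nh^D\lambda'$. By (1), Lemma A.1 applies if $\kappa_0>\kappa$. Use it with $\chi=0$ at every net point, and condition the sample size to be $n$.

Given $B$, choose $\bar x$ within $h/4$ of a point attaining $b$. By (11), $d=b+O(hJ)$ on $O$, so $\lambda'\le\lambda-c_1b+ChJ$. Also,
$$B\cap O\subset\{z\le\tfrac12+\tfrac f4|x|^2\}\subset\{z\le w_0(x)\}.$$
The point attaining $b$ has norm at most $1/4$, so it lies above $w_T$. There is therefore a time $t$ at which $B\cap O$ lies below $w_t$, while some $(x,z)\in B\cap O$ lies strictly above $w_{t+1}$.

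For this point,
$$f|x|^2-5<z\le\tfrac12+\tfrac f4|x|^2.$$
Thus $|x|\le3f^{-1/2}$, and the ball of radius $J$ around the point lies in $O$. Samples outside this ball contribute at most $h^{-D}e^{-J^2/2}\le h$ to $q_I$. All retained samples inside it lie below $w_t$. Lemma A.1(ii) gives
$$q_I(x,z)\le\lambda'(\tfrac12+CJf)+h,$$
which proves (i).

For (ii), replace $d$ by $-d$ and put $\lambda'=\operatorname{ess\,inf}_Op\ge\lambda+c_1a-ChJ$. Thin the sample in $O$ to intensity $nh^D\lambda'$, extend it independently to $Q$, and use $\chi=1$. Choose $t$ and $(x,z)\in B$ as before. Every sample in $O$ above $w_t$ is outside $B$, so it is retained. Lemma A.1(ii) now gives $q_I(x,z)\ge\lambda'(\frac12-CJf)-h$, since the added points outside $O$ contribute negligibly. ∎

### A.3 The warm-up accuracy is preserved

Apply the Dvoretzky–Kiefer–Wolfowitz inequality to $d(X_j)$. Since $n^{-1/2}\log n=o(h)$, with overwhelming probability,
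$$\#\{j:d(X_j)\le-h\}<\lceil\rho n\rceil<\#\{j:d(X_j)<h\}.\tag{12}$$

**Lemma A.3.** With overwhelming probability, the following holds. Suppose that
$$|I|=\lceil\rho n\rceil,\qquad\mathcal D\cap S_{-a}\subset I\subset S_b,\qquad a+b=2r_0/5.$$
Let $\tau$ be the $\lceil\rho n\rceil$th largest value of $q_I$ on $\mathcal D$. Then there are $a',b'$ with $a'+b'=2r_0/5$ such that $q_I>\tau$ on $S_{-a'}$ and $q_I<\tau$ outside $S_{b'}$.

*Proof.* Put $Z=\log n$, $q^u=q_{\mathcal D\cap S_u}$ and $z=(d(x)-u)/h$. Uniformly in $x$ and $|u|\le r_0/2$,
$$\begin{aligned}
q^u(x)&\ge(\lambda-c_1u-o(1))\,\Phi(-z)&&\text{if }z\le Z,\ u\le h,\\
q^u(x)&\le(\lambda-c_1d(x)+o(1))\,\Phi(-z)&&\text{if }z\le Z,\ d(x)\ge-2Zh,\\
q^u(x)&<1/n&&\text{if }z>Z.
\end{aligned}\tag{13}$$

The last line follows from the Gaussian tail. For $|z|\le Z$, samples farther than $2Zh$ from $x$ contribute $o(\Phi(-Z))$. Within that distance, $S_u$ lies between two half-spaces at scaled offsets $z\pm O(hZ^2)$. Their Gaussian masses are $(1+o(1))\Phi(-z)$.

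On each such half-space, the supremum of the kernel is at most $CZh^{-D}$ times its integral. Since $nh^D$ grows polynomially, Bernstein's inequality and polynomially many brackets give relative sampling error $o(1)$. For $z<-Z$, apply the same argument to balls around $x$, thinning the sample for the lower bound. Assumption 4.1 now gives (13).

By (12), $a,b\in[-h,r_0/2]$. We have $q^{-a}\le q_I\le q^b$. Also $\tau\ge K_h(0)/n\ge1/n$, because every retained point contributes to its own score. Put $\eta=c_1r_0/15$ and $\bar\lambda=\lambda+c_1a-\eta$. This number lies between $\lambda-c_1b$ and $\lambda+c_1a$, at distance at least $\eta$ from both.

If $\tau\le\bar\lambda\Phi(Z)$, choose $z_0\in[-Z,Z]$ with $\tau=\bar\lambda\Phi(-z_0)$. By (13), we can take
$$a'=a-hz_0,\qquad b'=b+hz_0.$$

Otherwise, $\tau\ge\lambda+c_1a-\eta-o(1)$. By (12), some sample with $d>-h$ has score at least $\tau$, so (13) gives $\tau\le\lambda+o(1)$. Hence $a\le2\eta/c_1$ and $\tau\ge\lambda-2\eta$. Applying (13) with $u=-2\eta/c_1$ and with $u=b$ shows that $a'=b'=3\eta/c_1=r_0/5$ works. ∎

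### A.4 Proof of Theorem 4.3

Work on the events of Lemmas A.2 and A.3 and (12). These events do not depend on the warm-up.

**(a)** Lemma A.3 applies inductively to every $I_t$. By (12), the resulting parameters lie in $[-h,r_0/2]$, so $I_t\subset S_{r_0/2}$. For $t\ge2$, it also gives $q_{t-1}>\tau_t$ on $S_{-r_0/2}$ and $q_{t-1}<\tau_t$ outside $S_{r_0/2}$.

**(b)** Let $\mathcal H$ be the reproducing kernel Hilbert space of $K_h$. For $t\ge2$, the choice of $I_t$ gives
$$\langle q_t,q_{t-1}\rangle_{\mathcal H}=\frac1n\sum_{X\in I_t}q_{t-1}(X)\ge\frac1n\sum_{X\in I_{t-1}}q_{t-1}(X)=\|q_{t-1}\|_{\mathcal H}^2.$$
Therefore $\|q_t-q_{t-1}\|_{\mathcal H}^2\le\|q_t\|_{\mathcal H}^2-\|q_{t-1}\|_{\mathcal H}^2$. Since $\|q_t\|_{\mathcal H}^2\le K_h(0)$ and $\|g\|_\infty^2\le K_h(0)\|g\|_{\mathcal H}^2$,
$$\sum_{t\ge2}\|q_t-q_{t-1}\|_\infty^2\le h^{-2D}.$$
At most $h^{-2D-2}=o(n^2)$ of these updates have $\|q_t-q_{t-1}\|_\infty>h$.

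At any other $t\ge2$, apply Lemma A.2 with $I=I_t$. Use $B=\{q_{t-1}\ge\tau_t\}$ in (i) and $B=\{q_{t-1}\le\tau_t\}$ in (ii). The corresponding $b$ and $a$ lie in $[-h,r_0/2]$ by part (a) and (12). We obtain
$$\frac{\lambda+c_1a}2-Ch\log n\le\tau_t\le\frac{\lambda-c_1b}2+Ch\log n.$$
Thus $a+b\le Ch\log n$. Both claims follow from $a,b\ge-h$ and $\operatorname{err}(A_t)\le\max(a,b,0)$.

**(c)** Under (2), Bernstein's inequality gives $q_{\mathcal D}\ge\lambda-o(1)$ on $S_h$ and $q_{\mathcal D}\le\lambda+o(1)$ outside $S_{-h}$. By (12), $\tau_1=\lambda+o(1)$. Likewise, $q_{\mathcal D}\ge\lambda+c_1r_0/5-o(1)$ on $S_{-r_0/5}$, and $q_{\mathcal D}\le\lambda-c_1r_0/5+o(1)$ outside $S_{r_0/5}$. This proves Assumption 4.2. ∎

### A.5 Proof of Theorem 4.4

Let $S$ be the closed unit neighborhood of $[-1,1]^{D-1}\times\{-1\}$. Its boundary contains the flat face $F=[-1,1]^{D-1}\times\{0\}$. Choose a Lipschitz function $\omega$ with values in $[0,1]$, equal to $1$ for $x_1\le-1/4$ and to $0$ for $x_1\ge1/4$. On $\{|d|\le1/5\}$, put
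$$p=\lambda\big(1-d+\omega\,(-d)_+\big).$$

For small $\lambda$, extend $p$ to a bounded, compactly supported probability density with $P_*(S)=\rho$. Make it at least $2\lambda$ on the rest of $S$, and equal to $\lambda/2$ or $0$ elsewhere. Define $\mathcal P$ using $r_0=1/10$, $c_1=\lambda/4$ and $c_2=4\lambda$. Let $F_-$ and $F_+$ be the discs in $F$ of radius $1/10$ centered at $-e_1/2$ and $e_1/2$.

**(a)** Put $\delta=n^{-1/(D+2)}$ and $r=n^{-1/D}$. Consider pairs $x\in F_+-\delta e_D$ and $y\in F_-+\delta e_D$. If $\hat p_H(y)\ge\hat p_H(x)$, every threshold misclassifies one of them, so its error is at least $\delta$.

Gaussian integration gives, for a small constant $H_0$ and all $H\le H_0$,
$$\mathbb E[\hat p_H(y)-\hat p_H(x)]\ge\lambda(\varphi(0)H-3\delta)-Ce^{-c/H^2}\ge\lambda(H/3-3\delta).\tag{14}$$
We distinguish four ranges of $H$, using a large constant $L$.

*Range $H\ge H_0$.* We can write
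$$H^2\log\frac{\hat p_H(v)}{\hat p_H(0)}=-\frac{|v|^2}2+H^2\log\int e^{v\cdot u/H^2}\,\pi(du),$$
where $\pi$ is a probability measure on a fixed compact set. Include the quadratic limits as $H\to\infty$. The resulting family is compact under locally uniform convergence and uniformly locally Lipschitz. Each member is real analytic and tends to $-\infty$ at infinity.

No member is constant on $F$, since it would then be constant on the whole hyperplane. The oscillations on $F$ are therefore bounded below by a positive constant. An error below $\delta$ would put a threshold crossing within $\delta$ of every point of $F$, making the oscillation $O(\delta)$. This is impossible for large $n$.

*Range $\delta\log n\le H\le H_0$.* For one fixed pair, Bernstein's inequality on a fine grid of $H$ bounds the sampling error by $C\sqrt{\log n/(nH^D)}=o(H)$, uniformly with probability tending to one. By (14), the pair is misordered.

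*Range $Lr\le H\le\delta\log n$.* Poissonize, and choose $\lceil\log^3n\rceil$ pairs whose points are at least $\log^{-4}n$ apart. Discard kernel contributions from distances above $\delta\log^2n$. This causes a superpolynomially small error and makes the score differences independent.

Each difference has standard deviation of order $(nH^D)^{-1/2}$. By (14), its mean is at least $-C$ standard deviations: the bound is nonnegative for $H\ge9\delta$, and otherwise the standard deviation is at least $c\delta$. The Berry–Esseen error is at most $CL^{-D/2}$. For $L$ large, each difference therefore exceeds $1/n$ with probability at least $c$.

All pairs fail to do so with probability at most $e^{-c\log^3n}$. A union bound over a grid of mesh $n^{-5}$ covers the range, because $|\partial_H\hat p_H|\le CH^{-D-1}$.

*Range $H\le Lr$.* Use the same pairs. For a large constant $L'$, each pair has probability at least $c$ of satisfying three conditions: $B(y,r)$ contains a sample, $B(x,L'r)$ contains none, and
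$$\sum_{|X_j-x|\le\delta}\exp\left(-\frac{|X_j-x|^2-r^2}{2L^2r^2}\right)\le\frac12.$$
Indeed, conditional on the first two, the expectation of this sum tends to zero as $L'$ grows. By independence, some pair satisfies all three with overwhelming probability. More distant samples add $o(1)$, and replacing $Lr$ by a smaller $H$ decreases every term. Hence $\hat p_H(x)<\hat p_H(y)$ throughout this range.

Removing the Poissonization proves (a).

**(b)** Now put $\delta=n^{-2/(D+5)}$, and use coordinates $(x,z)$ centered at $e_1/2$. Near this point, $p=\lambda(1-z)$. Choose a smooth function $\psi$ supported in the unit ball of $\mathbb R^{D-1}$, with small $C^2$ norm, $\int\psi=0$ and $\psi(0)>0$.

Obtain $S'$ by replacing the flat boundary with the graph $z=\delta\psi(x/\sqrt\delta)$, and set
$$p'=p+\lambda\delta\,\psi(x/\sqrt\delta)\,\mathbf 1\{|z|\le\delta\}.$$
This is a probability density, and $(p',S')$ satisfies the curvature and density conditions. Since $\int\psi=0$, its mass on $S'$ is $\rho+O(\delta^{(D+3)/2})$. Correct the discrepancy by moving mass uniformly between two fixed balls, one inside and one outside $S$, on which $p$ is positive and $|d|>1/5$. The resulting distribution $P'$ belongs to $\mathcal P$, and
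$$\chi^2(P',P_*)\le C\delta^2\delta^{(D+1)/2}+C\delta^{D+3}\le C/n.$$

The point $(0,\delta\psi(0)/2)$ belongs to $S'\setminus S$ and is at distance at least $c\delta$ from both boundaries. An estimator with error below $c\delta$ would therefore distinguish $P_*$ from $P'$. Their $n$-fold products have bounded $\chi^2$ divergence, so every test errs with probability bounded below under one of them. This proves (b). ∎
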